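# A short proof of the stability theorem for the duality gap in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short proof of the theorem of Goberna, Ridolfi and Vera de Serio on the stability of the duality gap function $g$ in linear and linear semi-infinite programming. Assume that the left-hand side or the cost vector may be perturbed, or that the constraints are finitely many. At primal-dual consistent data, the theorem asserts the equivalence of four properties: $g$ vanishes locally, $g$ is continuous, $g$ is upper semicontinuous, and primal-dual consistency is stable. The proof assumes only the separation theorem in finite dimensions, which is applied once, and it uses no duality theorem and no stability lemma. We also give direct proofs of the accompanying characterization of stable consistency and of the sufficient conditions for a generically zero gap, one of which we weaken.

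**Keywords** Linear programming · Linear semi-infinite programming · Duality gap function · Stability · Separation

**Mathematics Subject Classifications (2010)** 90C05, 90C34, 90C31, 90C46

## 1 Introduction

A linear optimization problem with infinitely many constraints may have a larger optimal value than its dual, even if both problems are consistent. Since the data are seldom exact, one wants to know how this gap reacts to small errors in them.

The *primal problem* is

$$P:\quad \inf_{x\in\mathbb R^n}\{c'x:\ a_t'x\ge b_t\ \ \forall t\in T\},$$

where the index set $T$ is arbitrary and the data form a triplet $(a,b,c)\in(\mathbb R^n)^T\times\mathbb R^T\times\mathbb R^n$. This is a linear semi-infinite programming (LSIP) problem, and a linear programming (LP) problem if $T$ is finite. Each nonempty subset of $\{a,b,c\}$ can be declared perturbable, which gives seven scenarios.

Goberna, Ridolfi and Vera de Serio [7] studied the duality gap in all seven. Their main result [7, Theorem 2] says that the gap is zero around given data exactly when $P$ and its dual stay consistent under small perturbations. For infinite $T$ it excludes two cases: only $b$ is perturbable, or only $(a,b)$ is perturbable and $c$ is null. Theorem 1 below is this result, without the second exclusion. The first one cannot be removed.

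The proof in [7], which is the only one we know of, has four steps:

1. Stable consistency is translated into the condition that $c$ be interior to the cone generated by the $a_t$. This is read off from [7, Theorem 1], whose dual part rests on [6, Theorem 5] and on a supporting hyperplane argument.
2. The condition is extended to a neighborhood by [9, Lemma 3.4].
3. An LSIP duality theorem is invoked.
4. For finite $T$, the LP duality theorem is invoked as well.

We start from the gap instead. If it is finite and positive, a separating hyperplane that would otherwise provide a primal solution must be vertical. Its normal $u$ then settles every case. Subtracting a small multiple of $u$ from $c$ makes the dual inconsistent, and so does adding it to all the $a_t$. For finite $T$, the same $u$ identifies constraints that can be deleted without changing the gap. Thus the first two steps are no longer needed as separate results, and one separation replaces both duality theorems.

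The ingredients have well-known antecedents, and what we contribute is the shorter route through them. Lemma 1 is a contrapositive form of the classical LSIP duality theorem, and we prove it in full by the standard separation argument (see [4] and [5, Chapter 8]). The translation of $a$ in Lemma 2 appears in the proof of [7, Lemma 6]. The deletion of constraints in Lemma 3 is an instance of facial reduction [2]. It has a counterpart in the Fourier–Motzkin approach to LSIP duality [1, Remark 2.13].

Several other works relate stable consistency to duality. For conic problems, [10] develops a perturbation theory based on the distance to inconsistency, while [12], [13] and [14] obtain zero gaps from interiority conditions. The stability of the primal-dual states under perturbations of the whole triplet is analyzed in [8] and [9].

The paper is organized as follows. Section 2 fixes the notation and states the separation theorem. Section 3 contains the whole proof of the main theorem. Section 4, which that proof does not use, gives short proofs of the companion results [7, Theorems 1 and 3] on stable consistency and genericity. The results of [7] on inconsistent data are not considered here.

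## 2 The dual problem and the seven scenarios

We write $\operatorname{int}$ and $\operatorname{cl}$ for interior and closure, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 0_n$ and $\mathbf 1_n$ for the vectors of zeros and of ones. The convex hull of $\{a_t,\ t\in T\}$ is $\operatorname{conv}(a)$, and the convex cone it generates, origin included, is $\operatorname{cone}(a)$. The sets $\operatorname{conv}(a,b)$ and $\operatorname{cone}(a,b)$ are built in the same way from the vectors $(a_t,b_t)$. For $u\in\mathbb R^n$ and $\varepsilon\in\mathbb R$, we put $a+u:=(a_t+u)_{t\in T}$ and $b+\varepsilon:=(b_t+\varepsilon)_{t\in T}$.

The Haar *dual problem* of $P$ is

$$D:\quad \sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions on $T$ with finite support. So $D$ is consistent if and only if $c\in\operatorname{cone}(a)$. Let $v^P$ and $v^D$ be the two optimal values. The *duality gap* is $g(a,b,c):=v^P-v^D$ when both are real, and $+\infty$ otherwise.

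We number the scenarios as in [7].

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Perturbable data | $a,b,c$ | $a,b$ | $a,c$ | $b,c$ | $a$ | $b$ | $c$ |

**Table 1**

In each scenario, the *space of parameters* $\Theta$ is the set of triplets $\theta=(a,b,c)$ whose non-perturbable entries have prescribed values. It carries the topology of uniform convergence. We denote by $\Pi_c$ and $\Delta_c$ the sets of parameters for which $P$ and $D$, respectively, are consistent, and we put $\Theta_{cc}:=\Pi_c\cap\Delta_c$.

For feasible $x$ and $\lambda$ one has $\sum_t\lambda_tb_t\le\sum_t\lambda_ta_t'x=c'x$. Hence $g\ge0$, and $g$ is finite exactly on $\Theta_{cc}$. We say that $g$ is *0-stable* at $\theta$ if it vanishes on a neighborhood of $\theta$.

We use the separation theorem in the following form [11, Theorems 11.3 and 11.7].

**(S)** *Let $K\subset\mathbb R^d$ be a convex cone containing the origin, and let $C\subset\mathbb R^d$ be a nonempty convex set disjoint from $K$. Then there is $w\in\mathbb R^d$ such that $w'y\ge0\ge w'z$ for all $y\in K$ and $z\in C$, and at least one of these inequalities is strict.*

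Neither set is required to be closed.

## 3 Stability of the duality gap

We first extract a direction from a positive gap.

**Lemma 1** *If $0<g(a,b,c)<+\infty$, then $c\ne\mathbf 0_n$ and there is $u\in\mathbb R^n$ such that*

$$a_t'u\ge0\ge c'u\quad\forall t\in T,\tag{1}$$

*with $c'u=0$ and $a_t'u>0$ for some $t$.*

*Proof* If $c=\mathbf 0_n$, then $\lambda=0$ gives $v^D\ge0=v^P$, so there is no gap. Thus $c\neq\mathbf 0_n$.

By the definition of $v^D$, the half-line $\{(c,\beta):\beta>v^D\}$ does not meet $\operatorname{cone}(a,b)$. So (S) gives $w=(u,-s)$ with

$$a_t'u-sb_t\ \ge\ 0\ \ge\ c'u-s\beta\qquad\forall t\in T,\ \forall\beta>v^D,$$

where at least one inequality is strict. Letting $\beta\to+\infty$ shows that $s\ge0$. If $s>0$, then $u/s$ is feasible for $P$ with cost at most $v^D$, contrary to $g>0$. Hence $s=0$, which is (1). As $c\in\operatorname{cone}(a)$, (1) forces $c'u=0$, so the strict inequality is one of the $a_t'u\ge0$. $\square$

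Such a direction destroys dual consistency, whether it is applied to $c$ or to $a$.

**Lemma 2** *Let $u\ne\mathbf 0_n$ satisfy (1) and let $\varepsilon>0$. Then $c-\varepsilon u\notin\operatorname{cone}(a)$. If $c\ne\mathbf 0_n$, then also $c\notin\operatorname{cone}(a+\varepsilon u)$.*

*Proof* The function $z\mapsto z'u$ is nonnegative on $\operatorname{cone}(a)$ and negative at $c-\varepsilon u$. It is positive at every $a_t+\varepsilon u$, hence at every nonzero point of $\operatorname{cone}(a+\varepsilon u)$, but it is not positive at $c$. $\square$

For finite $T$, the same direction rules out the gap altogether.

**Lemma 3** *If $T$ is finite, then $g=0$ on $\Theta_{cc}$.*

*Proof* Otherwise, take a problem with $0<g<+\infty$ and the least number of constraints, and let $u$ be as in Lemma 1. Delete the constraints with $a_t'u>0$, of which there is at least one. The value $v^D$ does not change, since every dual feasible $\lambda$ satisfies $\sum_t\lambda_ta_t'u=c'u=0$ and so vanishes at the deleted indices. Nor does $v^P$ change: if $x$ satisfies the remaining constraints, then for large $\rho$ the point $x+\rho u$ satisfies all of them and has the same cost. This contradicts minimality. $\square$

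**Theorem 1 (Characterization of 0-stability)** *Let $\theta\in\Theta_{cc}$, and assume that the scenario is not 6 or that $T$ is finite. The following are equivalent:*

*(i) $g$ is 0-stable at $\theta$.*

*(ii) $g$ is continuous at $\theta$.*

*(iii) $g$ is upper semicontinuous at $\theta$.*

*(iv) $\theta\in\operatorname{int}\Theta_{cc}$.*

*Proof* Clearly (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Under (iii) we have $g<g(\theta)+1<+\infty$ near $\theta$, which gives (iv).

[(iv) $\Rightarrow$ (i)] Since $\operatorname{int}\Theta_{cc}$ is open, it is enough to show that it contains no parameter with positive gap. For finite $T$ this follows from Lemma 3. Outside scenario 6, either $c$ or $a$ is perturbable. By Lemmas 1 and 2, every parameter with $0<g<+\infty$ is then a limit of dual inconsistent parameters, so it is not in $\operatorname{int}\Theta_{cc}$. $\square$

Under the assumption of Theorem 1 on the scenario or on $T$, only three behaviors are therefore possible at a point of $\Theta$. Either $g$ vanishes nearby, or it is $+\infty$ nearby, or it takes both finite and infinite values in every neighborhood.

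The following variant of [7, Example 2] shows that this assumption is needed.

*Example 1* Minimize $x_2$ over $\mathbb R^2$ subject to $x_2\ge-1$ and $x_1/t+x_2\ge0$, $t=1,2,\dots$ Then $v^P=0$. Only the first constraint can have a nonzero multiplier, so $v^D=-1$. The point $(0,1)$ satisfies each constraint with slack at least 1, and dual consistency does not depend on $b$. Hence, in scenario 6, $\theta\in\operatorname{int}\Theta_{cc}$ although $g(\theta)=1$.

## 4 Stable consistency and generic 0-stability

### 4.1 Interiors of $\Pi_c$ and $\Delta_c$

Statement (iv) can be expressed in terms of the data by means of two conditions:

(C1) $\mathbf 0_{n+1}\notin\operatorname{cl}\operatorname{conv}(a,b)$.

(C2) $c\in\operatorname{int}\operatorname{cone}(a)$.

The next two lemmas are [7, Lemmas 2 and 6], which rely there on [5, Theorem 6.1], [3, Theorem 4.2], [6, Theorem 5] and [9, Lemma 3.4]. We prove them directly.

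**Lemma 4 (Interior of $\Pi_c$)** *Let $\theta\in\Pi_c$. In scenario 7, and in scenarios 3 and 5 with $\sup_tb_t\le0$, one has $\Pi_c=\Theta$. In all other cases, $\theta\in\operatorname{int}\Pi_c$ if and only if (C1) holds.*

*Proof* In the exceptional cases, either the constraints are fixed or $\mathbf 0_n$ is always feasible. We consider the other cases.

Assume (C1). The point $w$ of least norm in $\operatorname{cl}\operatorname{conv}(a,b)$ satisfies $w'z\ge\|w\|^2>0$ for all $z$ in this set. Rescaling $w$, we get $(u,s)$ with $a_t'u-sb_t\ge1$ for all $t$. These inequalities persist if we add to $(u,s)$ a positive multiple of $(x,1)$ with $x$ feasible, so we may take $s>0$. Their left-hand sides remain nonnegative under uniformly small perturbations of $(a,b)$. Hence $u/s$ remains feasible.

Now assume that (C1) fails. If a system $(a^1,b^1)$ has a solution $x$, then $(x,-1)$ defines a nonnegative linear function on $\operatorname{cl}\operatorname{conv}(a^1,b^1)$. So this set contains no point $(\mathbf 0_n,q)$ with $q>0$. Let $0<\varepsilon\le1$. If $b$ is perturbable, we use

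$$(\mathbf 0_n,\varepsilon)\in\operatorname{cl}\operatorname{conv}(a,b+\varepsilon).$$

Otherwise $a$ is perturbable and $b_\tau>0$ for some $\tau\in T$. By convexity, $\varepsilon(a_\tau,b_\tau)\in\operatorname{cl}\operatorname{conv}(a,b)$, whence

$$(\mathbf 0_n,\varepsilon b_\tau)\in\operatorname{cl}\operatorname{conv}(a-\varepsilon a_\tau,b).$$

Either way, $\theta$ is a limit of primal inconsistent parameters. $\square$

**Lemma 5 (Interior of $\Delta_c$)** *Let $\theta\in\Delta_c$. In scenario 6, and in scenarios 2 and 5 with $c=\mathbf 0_n$, one has $\Delta_c=\Theta$. In all other cases, $\theta\in\operatorname{int}\Delta_c$ if and only if (C2) holds.*

*Proof* In the exceptional cases, either the dual constraints are fixed or $\lambda=0$ is always feasible. In the other cases, suppose that one of the two properties fails. Then there is a sequence $(a^k,c^k)\to(a,c)$ with $c^k\notin\operatorname{cone}(a^k)$. By (S) there are unit vectors $u^k$ such that $(a_t^k)'u^k\ge0\ge(c^k)'u^k$ for all $t$. A cluster point of $\{u^k\}$ is a unit vector satisfying (1), so by Lemma 2 both properties fail. $\square$

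**Theorem 2 (The interior of $\Theta_{cc}$)** *A parameter $\theta\in\Theta_{cc}$ belongs to $\operatorname{int}\Theta_{cc}$ if and only if it satisfies the conditions required in Table 2.*

| Scenario | (C1) is required | (C2) is required |
|---|---|---|
| 1, 4 | always | always |
| 2 | always | if $c\ne\mathbf 0_n$ |
| 3 | if $\sup_tb_t>0$ | always |
| 5 | if $\sup_tb_t>0$ | if $c\ne\mathbf 0_n$ |
| 6 | always | never |
| 7 | never | always |

**Table 2**

*Proof* Apply Lemmas 4 and 5 to $\operatorname{int}\Theta_{cc}=\operatorname{int}\Pi_c\cap\operatorname{int}\Delta_c$. $\square$

### 4.2 Genericity

The next result contains [7, Lemma 8 and Theorem 3], where scenario 3 carries the additional hypothesis $\sup_tb_t\le0$. The density in scenario 1 goes back to [9, Theorem 4.1]. We use Carathéodory's theorem for cones: every point of $\operatorname{cone}(a)$ is a nonnegative combination of at most $n$ of the $a_t$ [11, Section 17].

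**Theorem 3 (Generic 0-stability)** *Under the conditions of Table 3, $\operatorname{int}\Theta_{cc}$ is dense in $\Theta_{cc}$. If, in addition, the scenario is not 6 or $T$ is finite, then $g$ is 0-stable on this open dense subset of $\Theta_{cc}$.*

| Scenario | Sufficient condition |
|---|---|
| 1, 3 | $\lvert T\rvert\ge n$ |
| 2 | $\lvert T\rvert\ge n$ or $c=\mathbf 0_n$ |
| 4, 7 | $\dim\operatorname{cone}(a)=n$ |
| 5 | $\lvert T\rvert\ge n$ and $\sup_tb_t\le0$ |
| 6 | none |

**Table 3**

*Proof* The second assertion follows from the first and Theorem 1. Since $\operatorname{int}\Pi_c$ is open, the first follows from the two steps below.

*Step 1: every $\theta\in\Theta_{cc}$ is a limit of points of $(\operatorname{int}\Pi_c)\cap\Delta_c$.* We may leave aside the cases where Lemma 4 gives $\Pi_c=\Theta$. Take feasible $x$ and $\lambda$, and $\varepsilon>0$. If $b$ is perturbable, consider $(a,b-\varepsilon,c)$. Otherwise we are in scenario 3 with some $b_t>0$, so $x\ne\mathbf 0_n$, and we consider

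$$\Big(a+\varepsilon x,\ b,\ c+\varepsilon\sum_t\lambda_t\,x\Big).$$

In both cases $\lambda$ is still dual feasible, and the slacks of $x$ have a positive lower bound. The latter implies (C1), so Lemma 4 applies. Now let $\varepsilon\downarrow0$.

*Step 2: every $\theta\in\Delta_c$ is a limit of points of $\operatorname{int}\Delta_c$.* We may leave aside the cases where Lemma 5 gives $\Delta_c=\Theta$. In the others, it suffices to obtain (C2) by arbitrarily small admissible perturbations. In scenarios 4 and 7, replace $c$ by $c+\varepsilon z$, with $z\in\operatorname{int}\operatorname{cone}(a)$.

In the remaining cases $a$ is perturbable and $|T|\ge n$. Write $c=A\mu$, where $\mu\in\mathbb R^n_+$ and the columns of $A$ are the vectors $a_t$ for $n$ distinct indices. For small $\varepsilon>0$ the matrix $A_\varepsilon:=A+\varepsilon I$ is invertible. Hence

$$c^\varepsilon:=A_\varepsilon(\mu+\varepsilon\mathbf 1_n)$$

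is interior to the cone generated by its columns, and $c^\varepsilon\to c$ as $\varepsilon\downarrow0$. If $c$ is perturbable, replace $(A,c)$ by $(A_\varepsilon,c^\varepsilon)$. If not, then $c\ne\mathbf 0_n$, so the matrices

$$R_\varepsilon:=I+\frac{(c-c^\varepsilon)(c^\varepsilon)'}{\|c^\varepsilon\|^2}$$

tend to $I$. For small $\varepsilon$, the matrix $R_\varepsilon A_\varepsilon$ is invertible and maps $\mu+\varepsilon\mathbf 1_n$ to $c$. Replacing $A$ by $R_\varepsilon A_\varepsilon$ therefore gives (C2). $\square$
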